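# Weisfeiler and Leman Go Narrow: One ReLU Network of Near-Linear Size for All Graphs of Order n

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are at most as expressive as the 1-dimensional Weisfeiler-Leman algorithm (1-WL). Morris et al. showed that this limit is attained on an $n$-node graph by a ReLU network with $O(n^2)$ neurons, whose weights are tailored to that graph. Later ReLU constructions either have a small probability of error on each input or have polynomial or larger size. We show that a single deterministic ReLU network of constant width and depth $n\operatorname{polylog} n$ matches the 1-WL on all labeled graphs with at most $n$ nodes, both for nodes and for whole graphs. The network uses the basic sum-aggregation layer, without identifiers or global aggregation. Its depth and its number of neurons are optimal up to a polylogarithmic factor. The result extends to $k$-dimensional GNNs.

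## 1 Introduction

The expressive power of GNNs is usually measured against the 1-WL, which repeatedly splits the nodes of a graph according to the colors of their neighbors. Morris et al. (2019) and Xu et al. (2019) proved that a GNN never separates more nodes than the 1-WL, and that suitable GNNs separate just as many.

This leaves open how large a suitable network has to be. For the ReLU activation, Theorem 2 of Morris et al. uses width $O(n)$ and two layers per iteration. Reaching the stable coloring thus takes $O(n^2)$ neurons, and the weights are chosen after the graph is known. A trained model, however, applies the same weights to every input. One network should therefore handle all $2^{\Theta(n^2)}$ graphs of order $n$.

For this task, a quadratic size looks hard to avoid. The stable color of a node can carry $\Theta(n^2)$ bits of information, and a ReLU neuron makes one binary decision. Random hashing shortens the colors, but gives up correctness on some inputs.

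**Present Work.** We show that $n\operatorname{polylog} n$ neurons suffice, with no error. In our network no node ever decodes its color. Instead, the nodes agree on short names for the colors that occur in the given graph. Agreeing across the whole graph after every iteration would again take quadratic time. We avoid this by refining recursively inside small balls around the nodes whose class has just changed.

**Key Contributions.**

1. We construct one ReLU GNN of constant width and depth $n\operatorname{polylog} n$ that separates exactly the same nodes as the 1-WL on all graphs with at most $n$ nodes. This size is optimal up to the polylogarithmic factor.
2. With plain sum pooling, the same network separates exactly the same graphs as the 1-WL, including disconnected ones.
3. We obtain $k$-GNNs of constant width and depth $n^k\operatorname{polylog} n$ that match the set-based $k$-WL.

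## 2 Related Work

Xu et al. (2019) match the 1-WL with injective aggregation functions, and Grohe (2021) gives one recurrent network for each order $n$. Neither gives a polynomial bound on the size. Aamand et al. (2022) need only $\operatorname{polylog} n$ ReLU units per iteration, hence $n\operatorname{polylog} n$ in total. Their weights are random, and each input is handled correctly with probability $1-1/\operatorname{poly}(n)$. This does not yield one network that is correct on all graphs. We reach their total size, up to polylogarithmic factors, deterministically and with constant width, though with much higher numerical precision.

The closest deterministic result is due to Rosenbluth and Grohe (2025). They show that a recurrent ReLU GNN which is given $n$ can compute any computable 1-WL-invariant function with polynomial overhead. In their construction each node builds a description of its color, of $O(n^3\log n)$ bits, and processes it on a simulated Turing machine. For the task of separating nodes and graphs, we reduce the polynomial depth to near-linear depth, using different weights in different layers.

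For analytic non-polynomial activations and generic real weights, width one suffices (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). Kojelis and Lutz (2026) study the case of rational weights. These results do not extend to ReLU, since a piecewise polynomial network of fixed size and depth fails already on trees of depth two (Khalife and Basu 2023). Loukas (2020) and Cui et al. (2026) bound the number of communicated bits rather than the number of neurons. Cui et al. also simulate one iteration, in a model with a root and ports, by sorting the colors at the root. Our ranking routine is an anonymous counterpart of this.

Our proof borrows several classical tools:

- the stack encoding of Siegelmann and Sontag (1995);
- exponentially spaced codes for multisets, as in Xu et al. (2019);
- pipelined communication along breadth-first layers (Peleg 2000);
- the "smaller half" principle of Hopcroft (1971) and Paige and Tarjan (1987);
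- cutting a ball at a thin layer, as in Awerbuch (1985).

## 3 Preliminaries

### Notation and Background

Graphs are finite, simple, and undirected. For $n\ge2$, let $\mathcal G_n$ be the set of labeled graphs $(G,l)$ with at most $n$ nodes and labels in $\{0,\dots,2^n-1\}$. We write $N(v)$ for the neighborhood of $v$ and $\deg_X(v)=|N(v)\cap X|$. For partitions, $P'\sqsubseteq P$ means that $P'$ refines $P$, and $P(v)$ is the class of $v$. Logarithms are binary. The notation $\tilde O(\cdot)$ hides a factor $O(\log^c n)$ with an absolute constant $c$.

### Weisfeiler-Leman Algorithm

The 1-WL computes the colorings $c^{(0)}=l$ and
$$c^{(t)}(v)=\big(c^{(t-1)}(v),\{\!\!\{c^{(t-1)}(w)\mid w\in N(v)\}\!\!\}\big).$$
For nodes $u,v$, possibly of different graphs, we write $u\sim v$ if $c^{(t)}(u)=c^{(t)}(v)$ for all $t$. We write $G\sim H$ if, for all $t$, every color occurs equally often in $G$ and $H$.

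### Graph Neural Networks

We use the basic architecture of Morris et al., with biases. A *1-GNN* of depth $T$ starts from $f^{(0)}(v)=l(v)$ and computes, for $t=1,\dots,T$,
$$f^{(t)}(v)=\operatorname{ReLU}\Big(f^{(t-1)}(v)W_1^{(t)}+\sum_{w\in N(v)}f^{(t-1)}(w)W_2^{(t)}+b^{(t)}\Big).$$
One-hot labels can be converted to integers by one additional layer. The *width* is the largest dimension of $f^{(1)},\dots,f^{(T)}$. The number of *neurons* is the sum of these dimensions.

We use Theorem 1 of Morris et al. in the following form. For every 1-GNN and all $t$,
$$c^{(t)}(u)=c^{(t)}(v)\ \Longrightarrow\ f^{(t)}(u)=f^{(t)}(v).\tag{1}$$

## 4 Relationship Between 1-WL and Narrow 1-GNNs

Our main result provides one small network for all of $\mathcal G_n$.

**Theorem 1.** *There are absolute constants $w$ and $c$ with the following property. For every $n\ge2$ there is a 1-GNN with rational weights, width at most $w$, and depth $T=O(n\log^c n)$ such that, for all $G,H\in\mathcal G_n$:*

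1. *for $u\in V(G)$ and $v\in V(H)$, we have $f^{(T)}(u)=f^{(T)}(v)$ if and only if $u\sim v$;*
2. *$\sum_{u\in V(G)}f^{(T)}(u)=\sum_{v\in V(H)}f^{(T)}(v)$ if and only if $G\sim H$.*

In particular, the network has $\tilde O(n)$ neurons and parameters. The well-known behavior of the 1-WL on paths shows that only the polylogarithmic factor can be improved.

**Proposition 2.** *Every 1-GNN with the first property in Theorem 1 has at least $\lfloor (n-1)/2\rfloor$ layers, and hence at least as many neurons.*

The proof of Theorem 1, given in the appendix, rests on three observations.

First, in a subgraph of diameter $m$, the nodes can assign short names to $m$ different strings of length $m$ within $\tilde O(m)$ layers. They do so by comparing the strings, without decoding them.

Second, since edges are undirected, most classes need not be inspected after a split. If a class was uniformly connected to all others and remains so, then double counting predicts its new neighbor counts. Each node can check this prediction on its own.

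Third, if $s$ nodes have just changed their class, then the balls of radius $g/s$ around them form components of diameter $O(g)$. We refine these components recursively. Either an entropy potential grows by $g$, or some layer of the balls is thin and we can restart with $s/2$ nodes. The potential never exceeds $n\log n$.

### Shortcomings of the Approach

Like the theorem of Morris et al., Theorem 1 assumes exact arithmetic. Our weights have exponentially many bits. Features of $\Omega(n^2)$ bits are unavoidable at constant width, because the 1-WL separates all $2^{\binom n2}$ graphs on $n$ distinctly labeled nodes. We do not know whether polynomial precision is compatible with near-linear size.

Moreover, the network matches the final outcome of the 1-WL, rather than iteration $t$ at layer $t$. It is essential that the nodes may exchange many messages even when the 1-WL needs few iterations. By the result of Khalife and Basu, no layer-by-layer simulation of constant width exists.

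## 5 $k$-dimensional Graph Neural Networks

The $k$-GNNs and the set-based $k$-WL of Morris et al. operate on the $k$-element subsets of $V(G)$. Two subsets are neighbors if they share $k-1$ nodes. Each subset is initially labeled with the isomorphism type of the labeled subgraph it induces. Theorem 1 carries over to this setting.

**Proposition 3.** *Fix $k\ge2$. For every $n\ge k$ there is a ReLU $k$-GNN of width at most $w$ and depth $O(n^k\log^c n)$ with the following property. On all graphs with at most $n$ nodes and labels in $\{1,\dots,n\}$, it separates the same $k$-sets as the set-based $k$-WL and, after sum pooling, the same graphs.*

## 6 Conclusion

The smallest ReLU GNN that matches the 1-WL on all graphs of order $n$ has $n$ neurons up to polylogarithmic factors, and this size is attained at constant width. Neither randomness nor knowledge of the input graph is needed. It remains open whether $O(n)$ neurons suffice and whether the weights can be made short.

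# Appendix

We first prove Theorem 1, and then Propositions 2 and 3.

## A Proof of Theorem 1

We describe the network as a distributed program. The program computes an equitable partition of each connected component and then encodes it in one number per node.

### A.1 Node Programs

A *node program* runs synchronously at all nodes. Each node has a finite control, binary Turing tapes, and real registers. One register initially holds the label.

In step $t$, a node reads its current tape cells and the signs of its registers. It makes one move and executes at most one of the assignments
$$x\gets0,\qquad x\gets1,\qquad x\gets y\pm z,\qquad x\gets\kappa_t\,y.$$
It then receives the sum of the output registers of its neighbors. The rational number $\kappa_t$ and the transition table may depend on $n$ and $t$, but not on the graph or the node. The numbers of states, tapes, and registers are absolute constants.

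**Lemma 4.** *Suppose that a node program with $T^*$ steps leaves a nonnegative number in a designated register, on all inputs from $\mathcal G_n$. Then a 1-GNN with rational weights, constant width, and depth $O(T^*)$ computes this number on $\mathcal G_n$.*

*Proof.* Store the control state as a one-hot vector and each tape as two stacks. Following Siegelmann and Sontag, store a stack $b_1b_2\dots$ as $\sum_j(2b_j+1)4^{-j}$. The top bit is read by a comparison, and pushing or popping a known bit is an affine map. A step thus consists of a bounded number of affine maps, neighbor sums, sign tests, and products of a bit with a real number.

Since $\mathcal G_n$ is finite up to isomorphism, only finitely many real numbers occur in these operations. Choose an integer $M$ such that all nonzero ones have absolute value in $[1/M,M]$. For every number $x$ that occurs and every bit $e$,
$$\mathbf 1[x>0]=\operatorname{ReLU}(Mx)-\operatorname{ReLU}(Mx-1),$$
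$$ex=\operatorname{ReLU}(x-M(1-e))-\operatorname{ReLU}(-x-M(1-e)).$$
Signed values are carried along as $\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$. Hence each step takes a bounded number of layers of bounded width. ∎

Every routine below is padded to its worst-case duration, so all nodes follow one timetable that is fixed in advance. A node that does not take part in a routine sends $0$ and waits for its scheduled end.

A $b$-bit integer is moved between a tape and a register in $O(b)$ steps, by scaling, doubling, and comparing. All other local calculations are scans, merge sorts, and arithmetic on numbers of $\tilde O(1)$ bits. They take near-linear time on tapes. A *round* is a block of $\tilde O(1)$ steps.

**Codes.** Let $T^*$ be the total number of steps of our program and put $\beta=(2n)^{T^*+1}$. The number $T^*$ will not depend on $\beta$. Identify $b$-bit strings with the integers $1,\dots,2^b$. We also use a blank symbol $0$ and the symbol $\infty=2^b+1$.

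A *code* of $x\ge1$ is a number in $[\beta^{2x},\beta^{2x+1})$, and the code of the blank is $0$. Codes have three properties.

- A node with $x$ on its tape obtains the code $\beta^{2x}$ in $O(b)$ steps, by conditional multiplications with the constants $\beta^{2^j}$.
- If $a,a'$ are codes of $x,x'$, then $x<x'$ if and only if $\beta a<a'$.
- Every sum of codes formed by the program is a code of the largest of the encoded values. Indeed, by induction, a code of $x$ formed within $t$ steps is at most $(2n)^t\beta^{2x}$.

Thus, once strings are encoded, comparisons and maxima over neighbors take $O(1)$ steps.

### A.2 Collective Operations

A *region* is a set $U$ of nodes that induces a connected subgraph, and whose outside neighbors are silent while it works. Distances in a region refer to the induced subgraph.

**Lemma 5.** *Let $U$ be a region of diameter at most $m\le n^{O(1)}$. Each of the following tasks can be performed in $\tilde O(m)$ steps.*

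- **(a) Ranking.** *Each node holds at most one string of $\tilde O(m)$ bits, and all nodes know a limit $q=O(m)$. All nodes learn the minimum of $q$ and the number of distinct strings. Each node learns whether its string is among the $q$ largest distinct strings and, if so, its rank.*
- **(b) Union.** *Each node holds a string of $\tilde O(m)$ bits. All nodes learn the bitwise OR.*
- **(c) Proportions.** *Each node knows to which of $O(m)$ sets $X\subseteq U$ it belongs. All nodes learn all ratios $|X|/|U|$.*

*Proof.* By *flooding*, that is, by taking maxima over closed neighborhoods for $m$ rounds, all nodes obtain a code of the largest string held in $U$.

We maintain a nonempty set $Y\subseteq U$ of *roots*, initially $U$. Flooding one bit from $Y$ tells each node its distance $\ell\le m$ from $Y$. Its neighbors at distance $\ell-1$ and $\ell+1$ are its *parents* and *children*. Nodes send in turn according to $\ell \bmod 3$, so each node receives separate sums from its parents, its children, and its other neighbors. We count every node among its own descendants. Then every node is a descendant of a root.

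*Gathering.* For each task, every root produces a stream of $\tilde O(m)$ entries. We show that the task is solved if all roots produce the same stream and all nodes receive it.

For (b), in round $m-\ell+j$, a node at distance $\ell$ sends the OR of its own $j$-th bit and the $j$-th bits sent by its children. The stream of a root is the OR over its descendants. If all streams agree, they equal the OR over $U$.

For (c), every node of $X$ creates $\Lambda=2n^4$ tokens. Each non-root divides its own and its received tokens equally among its parents and discards the remainder. The sets $X$ are pipelined as in (b). If root $y$ ends up with $t_X(y)$ tokens, then
$$\Lambda|X|-n^2<\sum_{y\in Y}t_X(y)\le\Lambda|X|.\tag{2}$$
The stream consists of the bits of the numbers $t_X(y)$. If all streams agree, then $t_X(y)/\Lambda$ differs from $|X|/|Y|$ by less than $1/(2n^2)$. Only one fraction with denominator at most $n$ is that close, and it is found by continued fractions. Including $X=U$ gives the required ratios.

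For (a), each node $v$ keeps a code of a value $z(v)$, initially $\infty$. In each round, $v$ *advances* if all its children have values less than $z(v)$ and all its parents have values at most $z(v)$. Its new value is then the maximum of $0$, the values of its children, and its own string if that is less than $z(v)$.

Values never increase, and the value of a parent is always at least that of its child. So when a node leaves a value $x$, all its parents have value $x$.

We claim that $v$ never skips a string $x$ held by a descendant, and argue by induction from the deepest layer. Suppose that $z(v)$ jumps from above $x$ to below $x$. Then $x$ is not the string of $v$, so it is held by a descendant of a child $u$. Moreover, $z(u)<x$ before the jump. By induction, $u$ has earlier left the value $x$. At that time $z(v)=x$, a contradiction.

Let $x_1>x_2>\cdots$ be the distinct strings in $U$, and put $x_0=\infty$. We claim that after round $m-\ell+2j+1$, every node at distance $\ell$ has a value less than $x_j$. By induction on the round, before this round the children of the node have values less than $x_j$, while the node and its parents have values at most $x_j$. So if its value is still $x_j$, it advances.

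The stream of a root consists of its values during the first $m+2q+1$ rounds. If all streams agree, then by the two claims they contain the $q$ largest strings, or all strings if there are fewer, in decreasing order. A node solves (a) by counting the changes in the stream and comparing each entry with its own string.

*Broadcasting.* Each entry is passed down as a code as soon as it is produced, one layer per round. The $j$-th entry of a non-root is the maximum of the $j$-th entries of its parents. Neighbors obtain their $j$-th entries at most one round apart. So, with a constant number of registers, each node can check whether a neighbor has a larger $j$-th entry. If this never happens, then by connectivity all nodes have seen the same stream. One flood confirms this, and we are done.

Otherwise, the nodes determine the largest offending index $j$ by $O(\log n)$ one-bit floods. They repeat the gathering, and the roots keep their $j$-th entries. These are not all equal, since otherwise all nodes would have the same $j$-th entry. Flooding their maximum splits $Y$ into nonempty sets $Y_1$ and $Y_2$: the roots that hold the maximum and those that do not.

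*Shrinking the root set.* Run the token procedure with root set $Y_1$ and $X=Y_2$. Let $Y'$ be the set of nodes of $Y_1$ that receive at least $\Lambda/2$ tokens.

If $Y'\neq\emptyset$, then (2) gives $|Y'|\le\min(|Y_1|,2|Y_2|)\le\frac23|Y|$, and we restart with $Y'$. If $Y'=\emptyset$, then (2) gives $\Lambda|Y_1|/2>\Lambda|Y_2|-n^2\ge\Lambda|Y_2|/2$. Hence $|Y_2|<|Y|/2$, and we restart with $Y_2$.

There are thus $O(\log n)$ attempts, each of $\tilde O(m)$ steps. ∎

### A.3 Partitions and Quiet Classes

Let $P'\sqsubseteq P$ be partitions of $U$. We call $P'$ *stable over* $P$ if $\deg_B$ is constant on every class of $P'$, for every $B\in P$. A partition is *equitable* if it is stable over itself.

The *minority set* $D(P,P')$ is obtained from $U$ by deleting, in every class of $P$, one largest class of $P'$. We define
$$\operatorname{gain}(P,P')=\sum_{v\in U}\log\frac{|P(v)|}{|P'(v)|}.$$
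The gain is additive along chains of refinements and is at most $|U|\log|U|$. Every node of the minority set contributes at least $1$, so
$$|P'|-|P|\le|D(P,P')|\le\operatorname{gain}(P,P').\tag{3}$$
The function $(a_j)_j\mapsto\sum_j a_j\log\big(\sum_h a_h/a_j\big)$ is nonnegative, concave, and positively homogeneous, and hence superadditive. Therefore, for disjoint sets $U_1,U_2,\ldots\subseteq U$,
$$\operatorname{gain}(P,P')\ge\sum_j\operatorname{gain}(P|_{U_j},P'|_{U_j}).\tag{4}$$

A class $C\in P$ is *quiet* if, for every $B\in P$, the function $\deg_C$ is constant on $B$ and the function $\deg_B$ is constant on $C$.

**Lemma 6.**

- **(a)** *Let $C$ be quiet and $S\subseteq B\in P$. Then $\deg_S$ is constant on $C$ if and only if $\deg_S(u)=\deg_B(u)\,|S|/|B|$ for all $u\in C$.*
- **(b)** *Let $u_0,\dots,u_j$ be a walk such that $u_0,\dots,u_{j-1}$ lie in quiet classes. Then every node of $P(u_0)$ starts a walk through the same sequence of classes, and every node of $P(u_j)$ ends such a walk.*

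*Proof.* (a) Since $\deg_C$ is constant on $B$,
$$\sum_{u\in C}\deg_S(u)=\sum_{v\in S}\deg_C(v)=\frac{|S|}{|B|}\sum_{v\in B}\deg_C(v)=\frac{|S|}{|B|}\sum_{u\in C}\deg_B(u).$$
Since $\deg_B$ is constant on $C$, the number $\deg_B(u)|S|/|B|$ is the mean of $\deg_S$ on $C$.

(b) Any two consecutive classes are joined by an edge, and one of them is quiet. So every node of either class has a neighbor in the other. ∎

A *state* is a pair $(P,F)$ with $F\subseteq P$ such that every class outside $F$ is quiet. We write $V_F$ for the union of the classes in $F$. Each node knows whether it lies in $V_F$. It also knows a *name* of its class, which is a positive integer of $O(\log n)$ bits that identifies the class within $U$. New classes are named by the current step number together with a rank.

If $|F|=O(m)$, then all nodes can learn a *table* of $F$ in $\tilde O(m)$ steps. The table lists the name and the relative size of each class, and any further $O(\log n)$ bits that the members of the class share. To build it, rank the names, let each node write its data into the field given by its rank, and apply parts (b) and (c) of Lemma 5. By letting the classes send $1$ in turn, each node $v$ also learns its *row* $(\deg_B(v))_{B\in F}$.

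### A.4 The Recursion

Put
$$\lambda=\lceil\log n\rceil+1,\qquad K=\lambda^4,\qquad g_i=K^i,\qquad m_i=K^{i+3}.$$
Let $L$ be minimal with $g_L>n\log n$. Then $\lambda\ge2$, $K\ge16$, $L\le\lambda$, and $g_L=\tilde O(n)$.

Anonymous nodes cannot count their region. They work instead with an overestimate $\omega|U|$, where $\omega\ge1$. From it, Lemma 5(c) yields $\omega|X|$ for any given $X\subseteq U$. The overestimate will be a rational number whose length grows by $O(\log n)$ bits per level of the recursion.

**Lemma 7.** *For $0\le i\le L$ there is a routine $\mathrm{Solve}_i$ with $\tilde O(g_i)$ steps and the following behavior. Its input is a region $U$ of diameter at most $m_i$, a state $(P_0,F_0)$ with $|F_0|\le m_i$, and a number $\omega|U|$ with $\omega\ge1$. It returns a partition $P\sqsubseteq P_0$ and one of two verdicts, known to all nodes of $U$:*

- *"done", in which case $P$ is equitable;*
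- *"progress", in which case $\omega\operatorname{gain}(P_0,P)\ge g_i$.*

*The partition is returned as a function $\psi$. Here $\psi(v)=0$ if $P(v)=P_0(v)$, and otherwise $\psi(v)$ is the name of $P(v)$.*

*Proof.* We use induction on $i$, and write $g=g_i$ and $m=m_i$. The routine maintains a state $(P,F)$, initially $(P_0,F_0)$, in which $P$ only becomes finer. We verify at the end that $|F|=O(m)$ throughout.

**Two operations.** A *request* $(\varphi,M)$ consists of a string $\varphi(v)$ of $\tilde O(m)$ bits for each node, and a set $M\subseteq U\setminus V_F$ of *marked* nodes. We require that a class outside $F$ is split by $\varphi$ if and only if it meets $M$. Each of the following operations takes $\tilde O(m)$ steps.

$\mathrm{Test}(\varphi,M)$ ranks the names of the marked nodes, with limit $g$. The *examined* classes are the ranked classes and the classes in $F$. Let $a$ be their number. The operation then ranks the pairs $(\text{name},\varphi(v))$ of all nodes in examined classes, with limit $a+g$. There are two cases.

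- If $a+g$ pairs are found, we split the examined classes by rank, keeping the unranked nodes of each class together. This adds at least $g$ classes. By (3), $\mathrm{Solve}_i$ may return "progress", and it does so at once. This case always occurs if $g$ marked classes were ranked, since each of them is split by $\varphi$.
- Otherwise, fewer than $g$ classes meet $M$, all of them are examined, and all pairs are ranked. Refining by $\varphi$ would add fewer than $g$ classes. A table tells all nodes which classes would be split. The partition $P$ is left unchanged.

$\mathrm{Split}(\varphi,M)$ runs $\mathrm{Test}(\varphi,M)$ and then refines $P$ by $\varphi$. All parts of split classes are put into $F$, replacing the split classes that were there.

Next, it marks every node $u\notin V_F$ with $\deg_S(u)\ne\deg_B(u)|S|/|B|$ for some part $S$ of a split class $B$. By Lemma 6(a), applied to the old partition, these marks and the strings $(\deg_S(v))_S$ form a request. The operation runs $\mathrm{Test}$ on this request and adds the marked classes to $F$.

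A class $C$ that is still outside $F$ was quiet and has not been split, and every new function $\deg_S$ is constant on it. So $C$ is still quiet, and $(P,F)$ is again a state. Fewer than $2g$ parts and fewer than $g$ marked classes were added, so $|F|$ has grown by less than $3g$.

**Opening.** The rows are constant on quiet classes, so $(\text{row},\emptyset)$ is a request. Run $\mathrm{Split}(\text{row},\emptyset)$. The resulting partition $P_1$ is stable over $P_0$.

Now run $\mathrm{Test}(\text{row},\emptyset)$ with the new rows. Remove from $F$ every class $C$ that is a class of $P_0$ and would not be split. Such a class is quiet. Indeed, $\deg_C$ is constant on all classes by stability. Moreover, $\deg_B$ is constant on $C$, by the test if $B\in F$ and by the quietness of $B$ otherwise. Afterwards $|F|<3g$.

Set $Q^-=P_0$, $Q=P_1$, and $D=D(Q^-,Q)$. If $\omega|D|\ge g$, return "progress", as (3) permits. From now on we maintain the following invariant.

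> We have $P\sqsubseteq Q\sqsubseteq Q^-\sqsubseteq P_0$, and $Q$ is stable over $Q^-$. The set $D=D(Q^-,Q)$ satisfies $\omega|D|<g$. Every class of $P$ outside $F$ is a class of $P_0$.

The last condition implies $D\subseteq V_F$. Whenever $D=\emptyset$, the partition $Q=Q^-$ is equitable, and we return it with the verdict "done". For $i=0$ we have $g=1$, so the routine has ended by this point.

Otherwise we perform *stages*, each consisting of four steps. At the start of a stage, let
$$s=\omega|D|,\qquad R=\lceil2g/s\rceil\le2g,\qquad Z_r=\{v\in U\mid\operatorname{dist}(v,D)\le r\}.$$

**Step 1: Cutting out the balls.** We refine $P$ by $d(v)=\min(R+1,\operatorname{dist}(v,D))$. To find the marks, we compute $\delta(v)=\min_{u\in P(v)}d(u)$. For the classes in $F$, these minima are found bit by bit with $O(\log n)$ unions.

Call a walk an *exit walk* if its last node, and no other node, lies in $V_F$. Since $D\subseteq V_F$, for $v\notin V_F$ we have
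$$d(v)=\min\Big(R+1,\ \min_{v=u_0,\dots,u_j}\big(j+d(u_j)\big)\Big),$$
where the inner minimum ranges over exit walks. By Lemma 6(b), the same formula holds with $\delta$ in place of $d$ on both sides. So $\delta$ is computed by a breadth-first search of $R+1$ rounds, in which each $u\in V_F$ starts in round $\delta(u)$ and only nodes outside $V_F$ forward.

Mark the nodes $v\notin V_F$ with $d(v)>\delta(v)$, and run $\mathrm{Split}$ with $\varphi=d$. Every $Z_r$ with $r\le R$ is now a union of classes.

**Step 2: Solving the components.** Let $U'$ be a component of the subgraph induced by $Z_R$. Each node of $U'$ is within distance $R$ of $D$ inside $U'$. A shortest path in $U'$ has at most $2R+1$ nodes within distance $R$ of any given node. Hence
$$\operatorname{diam}U'\le|D|(2R+1)\le s\,(4g/s+3)\le7g\le m_{i-1}.$$
For $v\in U'$ and a class $B\subseteq Z_R$, we have $\deg_{B\cap U'}(v)=\deg_B(v)$. So the restriction of $(P,F)$ to $U'$ is a state.

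Initially all components are *unfinished*. We repeat the following *pass* until none is left. Let $D'$ be the set of nodes of $D$ in unfinished components. On all unfinished components $U'$ in parallel, call $\mathrm{Solve}_{i-1}$ with the restricted state and with
$$\omega'=\frac{\omega|D'|}{|D\cap U'|}\ge1.\tag{5}$$
The input $\omega'|U'|$ is obtained by applying Lemma 5(c) once in $U$ and once in $U'$. Distinct components are not adjacent and all other nodes wait, so the calls do not interfere.

Extend the returned functions $\psi$ by $0$ to all of $U$. A class that contains a node with $\psi\ne0$ is split by $\psi$, and no other class is. So we may run $\mathrm{Split}(\psi,\{v\notin V_F\mid\psi(v)\ne0\})$.

Afterwards, $P$ restricts to the returned partition on each called component, and its restrictions to the other components are unchanged. The components that returned "done" are now *finished*. When Step 2 ends, $P$ is equitable on each component.

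**Step 3: Reconciling the components.** We make $P$ equitable on the whole subgraph induced by $Z_R$. Let $(P',F')$ be the state at the start of this step.

First run $\mathrm{Split}(\varphi,\emptyset)$, where $\varphi(v)=(\deg_B(v))_{B\in F',\,B\subseteq Z_R}$ for $v\in Z_R$, and $\varphi$ is constant elsewhere. This $\varphi$ splits no quiet class. It does not change the restriction of $P$ to any component, because that restriction is equitable.

The *profile* of a component is the set of classes of the resulting $F$ that meet it. It is computed by a union inside the component. Each node of $Z_R$ takes the profile of its component, and all other nodes take a dummy profile. Call a class *mixed* if its nodes do not all have the same profile. A $\mathrm{Test}$ with the profiles on $V_F$, and a constant elsewhere, finds the mixed classes of $F$.

Every node $v\in Z_R\setminus V_F$ starts an exit walk of length at most $R$ inside $Z_R$. Consider any such walk, and let $B\in F$ be the class in which it ends. The walks provided by Lemma 6(b) stay inside $Z_R$, so each stays inside one component. Thus the same profiles occur in $P(v)$ and in $B$.

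Consequently, $P(v)$ is mixed if and only if some such walk from $v$ ends in a mixed class. We mark these nodes $v$ by flooding for $R$ rounds from the mixed classes of $F$ through $Z_R\setminus V_F$. Then we run $\mathrm{Split}$ with the profiles.

To check that $P$ is now equitable on $Z_R$, let $u,v\in Z_R$ lie in one class. Their components $U'$ and $U''$ have the same profile. Let $B\subseteq Z_R$ be a class of $P'$. Then $\deg_B(u)=\deg_B(v)$, by the first split if $B\in F'$ and by the quietness of $B$ otherwise.

Suppose this number is positive. After the first split, each of $B\cap U'$ and $B\cap U''$ lies in a single class. If $B$ was not split, both classes are $B$. If $B$ was split, both classes are in $F$, and they coincide because the profiles are equal. The second split does not separate $B\cap U'$ from $B\cap U''$. So all neighbors of $u$ and $v$ in $B$ lie in one class of $P$. Hence $u$ and $v$ have equally many neighbors in every class of $P$ inside $Z_R$.

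**Step 4: Restarting from a thin layer.** For $0\le r\le R$, let $\pi_r$ consist of the classes of $P$ inside $Z_r$ and the nonempty sets $B\setminus Z_r$ with $B\in Q$. Then
$$P\sqsubseteq\pi_R\sqsubseteq\dots\sqsubseteq\pi_0\sqsubseteq Q.$$
We claim that $\pi_{r+1}$ is stable over $\pi_r$ for every $r<R$. Let $X\in\pi_r$.

- Suppose $X\subseteq Z_r$. By Step 3, $\deg_X$ is constant on the classes of $P$ inside $Z_{r+1}$. It vanishes outside $Z_{r+1}$.
- Suppose $X=B\setminus Z_r$ with $B\in Q$. Let $B^-$ be the class of $Q^-$ containing $B$. Since $B\not\subseteq D$, we have $B^-\setminus B\subseteq D\subseteq Z_r$. Hence $\deg_X=\deg_{B^-}-\deg_{B^-\cap Z_r}$. The first term is constant on the classes of $Q$, by the invariant. The second is a sum of functions covered by the previous case.

This proves the claim. Now choose $r<R$ so that $|D(\pi_r,\pi_{r+1})|$ is minimal. If this minimum exceeds $|D|/2$, then (3) and additivity give
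$$\omega\operatorname{gain}(P_0,P)\ge\omega R|D|/2=Rs/2\ge g,$$
and we return "progress". Otherwise we set $Q^-=\pi_r$, $Q=\pi_{r+1}$, and $D=D(Q^-,Q)$, and keep $(P,F)$. The invariant holds, and $|D|$ has at least halved.

This step takes $\tilde O(m)$ steps of the program. The partitions $\pi_r$ differ from $Q$ only on $V_F$, where they are described by the table of $F$ with $Q$-names and distances. Sort the table by $Q$-name and decreasing distance. One scan then yields the nonzero contributions of each class of $Q$ to the sizes of the minority sets. A second sort adds them up for each $r$. Ties are broken by a fixed rule applied to the table.

**Number of passes.** Since $|D|$ halves in each completed stage, there are at most $\lambda$ stages. Call a pass *productive* if the components that return "progress" contain at least $(1-1/\lambda)|D'|$ nodes of $D$.

Any other pass shrinks $|D'|$ by a factor of $1-1/\lambda$ or better. Since $n(1-1/\lambda)^{\lambda^2}<1$, there are at most $\lambda^2$ such passes per stage, and at most $\lambda^3$ in total.

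By (4), (5), and the induction hypothesis, a productive pass increases $\omega\operatorname{gain}(P_0,P)$ by at least
$$\sum_{U'}\frac{\omega}{\omega'}\,g_{i-1}=\sum_{U'}\frac{|D\cap U'|}{|D'|}\,g_{i-1}\ge\Big(1-\frac1\lambda\Big)g_{i-1},$$
where the sums range over the components that return "progress".

Put $J=K+3\lambda^3=K(1+3/\lambda)$. Among any $J$ passes, at least $K(1+2/\lambda)$ are productive. Since $(1+2/\lambda)(1-1/\lambda)\ge1$, they contribute at least $Kg_{i-1}=g$. We therefore return "progress" after $J$ passes if the routine has not ended earlier.

**Size of $F$.** After the opening, $|F|<3g$, and at most $J+3\lambda\le3K$ further splits are performed. So from then on
$$|F|\le3g(1+3K)\le K^2g=m_{i-1}.$$
This justifies the recursive calls and all uses of tables. The returned partition has $O(m)$ classes that are not classes of $P_0$, and they lie in $V_F$ or in the classes examined last. So one more table yields $\psi$.

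**Running time.** The timetable consists of the opening, $J$ slots, and the output. Each slot has room for Step 1, one pass, and Steps 3 and 4. A region waits through the parts that it does not need. Saving the data of the current level on a stack during a call takes $\tilde O(m)$ steps.

Since $J$ and $m_i/g_i$ are $\tilde O(1)$, the number $t_i$ of steps of $\mathrm{Solve}_i$ satisfies $t_0\le p$ and $t_i\le Jt_{i-1}+pg_i$, for some $p=\tilde O(1)$ independent of $i$. Hence
$$\frac{t_i}{g_i}\le\Big(1+\frac3\lambda\Big)\frac{t_{i-1}}{g_{i-1}}+p.$$
As $i\le\lambda$, we obtain $t_i\le e^3(\lambda+1)\,p\,g_i=\tilde O(g_i)$. ∎

### A.5 Encoding the Result

*Proof of Theorem 1.* Every connected component $U$ of the input graph is a region of diameter less than $n\le m_L$. Rank its labels to obtain the label partition $P_0$. Call $\mathrm{Solve}_L$ with $F_0=P_0$ and $\omega|U|=n$. Since
$$\omega\operatorname{gain}(P_0,P)\le n\log n<g_L,$$
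the verdict is "done". We thus obtain an equitable partition of $U$ that refines the labels. By ranking, number its classes $C_1,\dots,C_q$.

Each node forms the record
$$\sigma(v)=\big(q,\ \text{the number of its class},\ l(v),\ \deg_{C_1}(v),\dots,\deg_{C_q}(v)\big),$$
which we encode as an integer below $2^b$, for a fixed $b=\tilde O(n)$. The *signature* of $U$ is $\tau(U)=\{\sigma(v)\mid v\in U\}$. It contains exactly one record for each class number. By induction on $t$, the pair $(\tau(U),\sigma(v))$ determines every color $c^{(t)}(v)$.

Let $A$ be the adjacency matrix. With products taken node by node, the program computes
$$h_0=1,\qquad h_j=(I+A)^n\big(\beta^{2^{jb}\sigma}\,h_{j-1}\big)\quad(j=1,\dots,\lambda),\qquad f=\beta^{\sigma}h_\lambda .$$
Each multiplication by a power of $\beta$ takes $O(b)$ conditional multiplications by constants. Each application of $(I+A)^n$ takes $O(n)$ steps. So the whole program has $T^*=\tilde O(n)$ steps, and Lemma 4 turns it into a 1-GNN of the required size with output $f$.

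Both "if" directions of the theorem follow from (1). For the converse directions, expand $f$. For $v\in U$,
$$f(v)=\sum_{\sigma_1,\dots,\sigma_\lambda\in\tau(U)}a_v(\sigma_1,\dots,\sigma_\lambda)\,\beta^{\sigma(v)+2^b\sigma_1+\dots+2^{\lambda b}\sigma_\lambda}.$$
The coefficients $a_v$ are positive integers, because $(I+A)^n$ is positive on $U\times U$. Their sum over all tuples and all nodes of the graph is at most $n^{n\lambda+1}<\beta$. So no carries occur in base $\beta$, either in $f(v)$ or in $\sum_vf(v)$.

*Nodes.* The positions of the nonzero digits of $f(v)$ determine $\sigma(v)$ and $\tau(U)$, and hence all colors of $v$. This proves the first statement.

*Graphs.* Let $n_G(\tau)$ be the number of nodes of $G$ in components with signature $\tau$. In such a component, $\tau$ determines the relative sizes of the classes, by connectivity and by double counting the edges between adjacent classes. By (1), it also determines the value of $f$ on each class. Therefore the digit vector of $\sum_{v\in V(G)}f(v)$ equals
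$$\sum_\tau n_G(\tau)\,x_\tau,$$
where the vector $x_\tau$ depends only on $\tau$. It is indexed by $(\lambda+1)$-tuples of records, and its support is exactly $\tau^{\lambda+1}$.

Suppose that $G$ and $H$ have equal sums. Let $\mathcal T$ be the set of signatures with $n_G(\tau)\neq n_H(\tau)$, so $|\mathcal T|\le2n$. Assume that $\mathcal T\ne\emptyset$. We isolate one signature by the halving argument familiar from teaching sets in learning theory.

Choose a record of some member of $\mathcal T$, and keep only the members that contain it. They all have the same $q$. While at least two members remain, pick a class number at which they do not all have the same record. Choose a least frequent record among those occurring there, and keep only the members that contain it. Each such choice at least halves the number of members and leaves at least one.

In this way we choose at most $1+\log(2n)\le\lambda+1$ records, and exactly one member of $\mathcal T$ contains all of them. Repeat records as needed to form a $(\lambda+1)$-tuple. At this coordinate, the sum $\sum_\tau(n_G(\tau)-n_H(\tau))\,x_\tau$ has exactly one nonzero term. This contradicts the equality of the sums.

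Hence $n_G=n_H$. Every pair of a signature and a record therefore occurs equally often in $G$ and in $H$, and so $G\sim H$. ∎

## B Proofs of Proposition 2 and Proposition 3

*Proof of Proposition 2.* Let $h=\lfloor(n-1)/2\rfloor$, and assume $h\ge1$. Consider the uniformly labeled path on $n$ nodes. By induction on $t$, all nodes at distance at least $t$ from both ends have the same color $c^{(t)}$.

Let $u$ and $v$ be at distance $h-1$ and $h$ from their nearest end. Then $c^{(t)}(u)=c^{(t)}(v)$ for all $t<h$. The color $c^{(h)}$ determines whether there is a node of degree one within distance $h-1$, so $u\not\sim v$. By (1), separating $u$ and $v$ requires depth at least $h$. ∎

*Proof of Proposition 3.* We use the reduction of Morris et al. Let $G^{\otimes k}$ be the graph whose nodes are the $k$-subsets of $V(G)$, with the neighborhoods and labels described in Section 5. The set-based $k$-WL on $G$ is the 1-WL on $G^{\otimes k}$, and a $k$-GNN on $G$ is a 1-GNN on $G^{\otimes k}$.

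This graph has at most $n^k$ nodes, and there are at most $2^{k^2}n^k$ possible labels. Number these labels once and for all, and let the first layer convert their one-hot encodings into these numbers. Then $G^{\otimes k}\in\mathcal G_{n'}$ for
$$n'=\max\big(n^k,\lceil k^2+k\log n\rceil\big)=O(n^k),$$
and Theorem 1 applies. ∎
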